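# The Worst-Case Convergence Rate of Weight Optimization for Collaborative Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative relaying for federated learning chooses its relay weights by minimizing a variance term with a cyclic water-filling algorithm, OPT-α. We determine the relative error of this algorithm after $k$ sweeps through $n$ clients, up to absolute constants, for all $n\ge6$ and $k\ge1$. The error is measured in the worst case over graphs, uplink probabilities and numberings of the clients. It is $\Theta(n^{1/(2^k-1)})$ for $k<\sqrt n$, $\Theta((\sqrt n/k)^{4/3})$ for $\sqrt n\le k\le n^2$, and $\Theta((n/k)^2)$ afterwards. For every fixed $1<c<2$, the worst-case number of sweeps needed to come within a factor $c$ of the optimal variance is $\Theta(\sqrt n)$. All lower bounds start from the algorithm's own initialization.

## I. Introduction

In federated learning over wireless links, a client whose uplink is blocked cannot deliver its update to the parameter server. Yemini, Saha, Ozfatura, Gündüz and Goldsmith [1] proposed collaborative relaying as a remedy: each client transmits a weighted combination of the updates in its neighborhood. The weights enter their learning guarantee through a single variance term $S$. They minimize $S$ with a Gauss–Seidel procedure, OPT-α, in which the clients take turns at water-filling. The procedure converges, but its number of iterations is left as an input, both in [1] and in the extended version [2].

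We determine how many iterations are needed. Call one pass through the clients a *sweep*, and let $\mathcal E(n,k)$ be the largest relative error in $S$ after $k$ sweeps on a network of at most $n$ clients. For all $n\ge6$ and $k\ge1$, we prove that $\mathcal E(n,k)$ lies between two absolute constant multiples of

$$
\Psi(n,k)=\begin{cases} n^{1/(2^k-1)}, & k<\sqrt n,\\ (\sqrt n/k)^{4/3}, & \sqrt n\le k\le n^2,\\ (n/k)^2, & k>n^2.\end{cases}\tag{1}
$$

Thus OPT-α comes within a constant factor of the optimum in $O(\log\log n)$ sweeps, and can then stall for order $\sqrt n$ sweeps. The length of this stall and the exponent $4/3$ that follows it are our main results.

The stall is caused by a wave of load that travels through the network while hardly changing $S$. The decrease of $S$ is too weak a measure of progress to bound the lifetime of this wave sharply, so our upper bound uses a second potential, which is quadratic in the distribution of water levels.

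The lower bounds concern OPT-α and the value of $S$ that it returns. The hard network, including its numbering, may depend on $n$ and $k$.

*Related Works.* Iterative water-filling is classical for multiple-access channels [3]. General analyses of cyclic block descent give linear rates with instance-dependent constants [4], or $O(1/k)$ rates whose constants involve the number of blocks, smoothness parameters and the size of a level set [5]–[7]. Our upper bound decays faster than $1/k$ and depends on neither the graph nor the probabilities.

Sun and Ye [8] proved that cyclic coordinate descent can be much slower than its randomized version on unconstrained quadratics. More recent worst-case analyses treat smooth convex functions [9] and the Kaczmarz method [10]. Those problem classes do not impose the simplex constraints and graph structure that produce (1). With equal probabilities and two relays per client, our objective is the quadratic program for dense subgraph decomposition, for which Nguyen and Ene [11] analyze randomized coordinate descent.

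The doubly exponential first phase in (1) has a known counterpart for best responses in congestion games with indivisible players [12], [13], and our treatment of that phase adapts ideas from those works. Our wave uses the principle of countercurrent heat exchange, by which many small averaging steps can nearly swap two temperatures [14].

*Paper Organization.* Sec. II describes the problem and the algorithm. Sec. III gives the upper bound, and Sec. IV constructs networks that attain it. Sec. V discusses the number and order of updates, and Sec. VI concludes. The proofs are in the appendices.

## II. System Model for Weight Optimization

### A. Relay Weights

The clients are the vertices of an undirected graph, and $\bar{\mathcal N}_i$ consists of client $i$ and its neighbors. Client $j$ reaches the server with probability $p_j\in[0,1]$ and gives weight $\alpha_{ji}\ge0$ to the update of $i\in\bar{\mathcal N}_j$. The problem posed in [1] is

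$$
\min\ S=\sum_j p_j(1-p_j)\Big(\sum_{i\in\bar{\mathcal N}_j}\alpha_{ji}\Big)^2\quad\text{s.t.}\quad\sum_{j\in\bar{\mathcal N}_i}p_j\alpha_{ji}=1\ \text{ for all } i.
$$

We assume that it is feasible and that its value $S^*$ is positive. If $S^*=0$, one sweep solves it.

Call $j$ a *relay* if $0<p_j<1$. Client $i$ places *mass* $x_{ji}=p_j\alpha_{ji}$ on $j$, so the constraint gives each client one unit of mass. The *capacity*, *load* and *level* of a relay are

$$
q_j=\frac{p_j}{1-p_j},\qquad \ell_j=\sum_i x_{ji},\qquad y_j=\frac{\ell_j}{q_j}.
$$

From now on, sums over $j$ run over relays. Then $S=\sum_jq_jy_j^2=:\|y\|^2$.

### B. The OPT-α Algorithm

In these variables, Algorithm 3 of [1] starts from $x_{ji}=1/|\bar{\mathcal N}_i|$ for every $j\in\bar{\mathcal N}_i$ with $p_j>0$. Each sweep updates the clients in the order of their numbers.

If $\bar{\mathcal N}_i$ contains clients with $p_j=1$, then $i$ moves all its mass to them, at no cost. Otherwise we call $i$ *active*. An active client withdraws its mass and refills the relays in $\bar{\mathcal N}_i$ according to

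$$
x_{ji}\leftarrow\big(q_j\lambda-(\ell_j-x_{ji})\big)^+,\tag{2}
$$

where the *water level* $\lambda$ makes its total mass one. Immediately afterwards, all these relays have level at least $\lambda$, with equality wherever $x_{ji}>0$.

Let $y^k$ and $S_k$ be the levels and the objective after $k$ sweeps, and put

$$
e_k=S_k/S^*-1.
$$

For $k\ge1$ the weights are feasible and $e_k$ is nonincreasing. We define $\mathcal E(n,k)$ as the supremum of $e_k$ over all numbered networks with at most $n$ clients.

## III. Convergence Analysis

### A. The First Sweeps

The initial weights can be arbitrarily poor, but their effect fades quickly.

**Lemma 1.** *For every $k\ge1$, $S_k\le16\,n^{1/(2^k-1)}S^*$. In particular, $S_k\le32S^*$ if $k\ge\sqrt n$ or $k\ge\log_2(1+\log_2n)$.*

### B. Level Crossings

For $s\ge0$, define

$$
F_y(s)=\sum_{j:\,y_j>s}q_j,\qquad U_y(s)=\sum_jq_j(y_j-s)^+.
$$

Then $U_y'=-F_y$ almost everywhere, and $S=2\int U_y$. Integrals are over $(0,\infty)$ unless indicated.

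Consider an update of an active client after the first sweep, with water level $\lambda$, that changes $y$ to $\tilde y$. It preserves the total load. By (2), each $\tilde y_j$ lies between $y_j$ and $\lambda$. Hence

$$
W=U_y-U_{\tilde y}
$$

vanishes at $0$ and for large $s$, is nondecreasing up to $\lambda$, and is nonincreasing afterwards. For almost every $s$, $|W'(s)|$ is the total capacity of the relays whose levels cross $s$ in this update. Write $h=W(\lambda)$, and let $\delta$ be the decrease of $S$. Then

$$
\int|W'|=2h,\qquad \int|s-\lambda|\,|W'(s)|\,ds=\int W=\frac\delta2.\tag{3}
$$

The next lemma shows that an error can persist only if the levels keep moving.

**Lemma 2.** *Let $k\ge2$, and let $t$ range over the updates of active clients in sweep $k$. For almost every $s>0$,*

$$
U_{y^k}(s)-U_{y^*}(s)\le\min\Big\{s\sum_t|W_t'(s)|,\ \frac{\sqrt{S_k(S_k-S^*)}}{s}\Big\},
$$

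*where $y^*$ is the optimal vector of levels.*

This motion is in turn limited by $S$ together with the potential

$$
H(y)=\int s^3F_y(s)^2\,ds.
$$

**Lemma 3.** *Every update of an active client after the first sweep satisfies*

$$
(\lambda h)^3\le\tfrac98\,\delta\,\big(H(\tilde y)-H(y)+3\|y\|^2\delta\big),
$$

*and the last factor is nonnegative.*

### C. Suboptimality Gap

**Theorem 1.** *There is an absolute constant $C$ such that $\mathcal E(n,k)\le C\,\Psi(n,k)$ for all $n,k\ge1$.*

The proof remains valid if the order of the clients changes from sweep to sweep.

## IV. Networks That Attain the Bound

### A. Building Blocks

Our networks contain relays of any chosen capacities and one *hub* with $p=1$, adjacent to all relays. The other clients have $p=0$ and are of three kinds.

- A *source* is adjacent to some relays but not to the hub. The sources are the only active clients.
- A *placeholder* is adjacent to some relays and to the hub. Its initial mass leaves the relays permanently at its first update.
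- A *pad* is adjacent to the hub but to no relay. Joining sources and placeholders to a common pool of pads lets us enlarge $|\bar{\mathcal N}_i|$, and so reduce their initial masses.

The hub, the relays and the pads are numbered first. They move their own mass to the hub at once, and we ignore that mass below.

Suppose that there are $N$ relays and that $d\ge N+2$ is an integer. Any load vector with entries in $d^{-1}\mathbb Z\cap[0,b]$ can then be held by at most $bd$ placeholders. Indeed, join the $i$th placeholder to the relays whose entries are at least $i/d$, and pad its closed neighborhood to size $d$. The numbers given to these placeholders decide when in the first sweep this load disappears.

### B. A Traveling Wave

Take integers $r\ge1$ and $D\ge2$, and put $N=Dr$ and $M=N-r$. The relays are $P_1,\dots,P_r,Q_1,\dots,Q_M$, each with $p=1/2$ and hence capacity one. For each pair $(a,b)$, a *block* of $m_{ab}$ sources is adjacent to $P_a$ and $Q_b$. The blocks are updated in lexicographic order. We use two cases:

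- **Case I:** all $m_{ab}=1$.
- **Case II:** $D=2$, and $m_{ab}\ge1$ depends only on $a-b$ modulo $r$.

In the *reference state*, each source has mass $1/D$ on its $P$-relay and $1-1/D$ on its $Q$-relay. In both cases all relays then have the same load $\bar\ell$. The reference state is therefore optimal, and $S^*=N\bar\ell^2$.

Given a real or complex vector $u$ indexed by the relays, visit the pairs $(P_a,Q_b)$ in lexicographic order and replace the two entries by their mean. Let $Tu$ be the result, and let $\sigma_{ab}(u)$ be the amount passed from $P_a$ to $Q_b$. Both are linear in $u$. OPT-α can be made to follow this linear process.

**Lemma 4.** *Let $d=32N$ and $u\in(d^{-1}\mathbb Z)^N$. Suppose that*

$$
|\sigma_{ab}(T^{k-1}u)|\le m_{ab}/D\qquad\text{for all }a,b\text{ and }1\le k\le K.\tag{4}
$$

*Then placeholders and pads can be added so that, for $1\le k\le K$, the loads after sweep $k$ are*

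$$
\bar\ell\,\mathbf 1+T^ku-T^{k-1}u.
$$

*The resulting network has $O\big(\sum_{a,b}m_{ab}+N(r+\|u\|_\infty)\big)$ clients.*

The map $T$ has eigenvectors that rotate and decay slowly. Give $P_a$ the *position* $a$ and $Q_b$ the position $-b$, and set

$$
\omega=\exp(2\pi\mathrm i/N),\qquad\eta=\frac1N+\frac{Kr}{N^2}.
$$

**Lemma 5.** *Fix an integer $\nu\ne0$, and let $\eta$ be sufficiently small in terms of $\nu$. Then $T$ has an eigenvector $\varphi_\nu$, with eigenvalue $z=\omega^{\nu r}+O(r/N^2)$, such that for $0\le k\le K$ the entry of $T^k\varphi_\nu$ at position $m$ is $\omega^{\nu(m+kr)}+O(\eta)$, and*

$$
\sigma_{ab}(T^k\varphi_\nu)=\frac{2\pi\mathrm i\nu}{N}\big(\omega^{\nu(a-b+kr)}+O(\eta)\big).
$$

*The implied constants depend only on $\nu$.*

A sine wave in Case I gives the exponent $4/3$. An approximate square wave in Case II keeps the variance at nearly twice the optimum.

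**Proposition 1.**

*(i) There are absolute constants $c_0,C_0,D_0>0$ such that, for all integers $r\ge1$ and $D\ge D_0$, some network with at most $C_0r^2D$ clients has $e_k\ge1/(256D^2)$ for all $1\le k\le c_0rD^2$.*

*(ii) For each $0<\rho<1/2$ there is $c(\rho)>0$ such that $\mathcal E(n,k)\ge1-2\rho$ whenever $1\le k\le c(\rho)\sqrt n$.*

### C. The Lower Bound

Two networks with relays arranged in a line cover very large and very small $k$.

**Proposition 2.**

*(i) For integers $m\ge1$ and $k\ge m^2$, $\ \mathcal E(6m,k)\ge m^2/(4096k^2)$.*

*(ii) For integers $R,k\ge1$, $\ \mathcal E\big((432R)^{2^k-1},k\big)\ge R-1$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that $\mathcal E(n,k)\ge c\,\Psi(n,k)$ for all $n\ge6$ and $k\ge1$.*

**Remark 1.** The lower bounds on $\mathcal E$ also hold if all probabilities must lie in $(0,1)$. Fix one of our networks, replace $p=0$ by $\xi$ and $p=1$ by $1-\xi$, and let $\xi\to0$.

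All water levels stay bounded, so each update places mass $O(\xi)$ on the clients that had $p=0$. The hub and its neighbors have water level $O(\xi)$, so they place mass $O(\xi)$ on the original relays. Since (2) is continuous, the loads on those relays converge after any fixed number of updates. Thus the lower limit of the new $S_k$ is at least the old $S_k$. The old optimal masses show that the new optimum is at most $S^*+O(\xi)$.

## V. Choosing the Number and Order of Updates

Theorems 1 and 2 and Proposition 1(ii) determine the iteration count that [1] leaves as an input.

**Corollary 1.** *For $n\ge6$ and $\varepsilon>0$ below an absolute constant, the number of sweeps after which OPT-α guarantees $S\le(1+\varepsilon)S^*$ on all networks of at most $n$ clients is*

$$
\Theta\big(\min\{n^{1/2}\varepsilon^{-3/4},\ n\,\varepsilon^{-1/2}\}\big).
$$

*For every fixed $0<\varepsilon<1$, it is $\Theta(\sqrt n)$ as $n\to\infty$.*

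**Remark 2.** Random updates remove the stall, by the standard argument for randomized coordinate descent [15]. First run $O(\log\log n)$ sweeps, so that $e=S/S^*-1\le31$. Then choose each client to update independently and uniformly.

An update does at least as well as moving a fraction $\theta$ of the way to that client's optimal masses. By convexity and the inequality $\sum_{i,j}(x_{ji}-x^*_{ji})^2/q_j\le S+S^*$, the expected decrease of $e$ is at least $(\theta e-33\theta^2)/n$. For $\theta=e/66$ this equals $e^2/(132n)$. Hence $\mathbb E\,e\le132/k$ after $nk$ random updates.

For a fixed expected relative error below one, this lowers the worst-case work from $\Theta(n^{3/2})$ updates to $O(n\log\log n)$.

## VI. Conclusions

We determined, up to absolute constants, the worst-case error of the weight optimizer of collaborative relaying after any number of sweeps. It can stall near twice the optimal variance for order $\sqrt n$ sweeps. Its worst-case error then decays as $k^{-4/3}$ until $k=n^2$, and as $k^{-2}$ afterwards. Our hard networks use a specific numbering of the clients. We have not determined the rate when the numbering is drawn at random once and then kept fixed.

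## Appendix A: Proofs for Section III

Let $x^*,\ell^*,y^*$ describe an optimal solution. Every feasible state satisfies

$$
\|y-y^*\|^2\le S-S^*,\qquad s^2F_y(s)\le S.\tag{5}
$$

The first inequality follows from first-order optimality, and the second is Markov's inequality.

### Proof of Lemma 1

Let $\lambda_i^t$ be the water level of active client $i$ in sweep $t$. Fix $k$, and put $\tau=\sum_i\lambda_i^k$ and $\psi(s)=\min\{s,\tau\}$. Define

$$
\Phi_t=\sum_j\ell_j^t\,\psi(y_j^t),\qquad Z_0=n\tau,\qquad Z_t=2\sum_i\psi(\lambda_i^t)\quad(t\ge1).
$$

The initial total load is at most $n$, so $\Phi_0\le Z_0$. If $i$ places mass on $j$ in sweep $t$, then $q_j\lambda_i^t$ is at least the mass placed on $j$ so far in that sweep, including that of $i$. Since $\psi$ is nondecreasing and concave,

$$
Z_t=2\sum_{j,i}x_{ji}^t\psi(\lambda_i^t)\ge2\sum_j\int_0^{\ell_j^t}\psi(v/q_j)\,dv\ge\Phi_t.
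$$

The same calculation with the identity in place of $\psi$ gives $S_k\le2\tau=Z_k$.

During sweep $t$, each client holds either its old masses or its new ones. Thus $\lambda_i^t\le y_j^t+y_j^{t-1}$ for every relay $j\in\bar{\mathcal N}_i$. Apply $\psi$, average with the weights $x_{ji}^*$, and use Cauchy–Schwarz with $\sum_jq_j\psi(y_j^t)^2\le\Phi_t\le Z_t$:

$$
\frac{Z_t}2\le\sum_j\ell_j^*\big(\psi(y_j^t)+\psi(y_j^{t-1})\big)\le\sqrt{S^*}\big(\sqrt{Z_t}+\sqrt{Z_{t-1}}\big).
$$

For $z_t=Z_t/(16S^*)$, this implies $z_t\le\max\{1,\sqrt{z_{t-1}}\}$. So either $z_k\le1$, or $z_k^{2^k}\le z_0\le nz_k$. In both cases $z_k\le n^{1/(2^k-1)}$. Each of the two conditions in the lemma implies $n\le2^{2^k-1}$, which gives the last assertion. ∎

### Proof of Lemma 2

Fix $s$, and write $q(J)=\sum_{j\in J}q_j$. Let $J^+$ contain the relays whose level exceeds $s$ at some point of sweep $k$, and $J^-$ those whose level exceeds $s$ throughout it. Call an active client *high* if its water level in this sweep exceeds $s$. Let $m$ be the number of high clients.

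Every relay available to a high client belongs to $J^+$. Therefore

$$
U_{y^*}(s)\ge\sum_{j\in J^+}(\ell_j^*-sq_j)\ge m-s\,q(J^+).
$$

Write the final load as $\ell_j^k=a_j+b_j$, where $a_j$ comes from high clients. If $b_j>0$, consider the last client contributing to $b_j$. Just after its update, relay $j$ carries all of $b_j$ and has level at most $s$. Hence $b_j\le sq_j$ for every $j$, and $b_j=0$ on $J^-$.

It follows that $(\ell_j^k-sq_j)^+$ equals $a_j-sq_j$ on $J^-$ and is at most $a_j$ elsewhere. Summing gives

$$
U_{y^k}(s)\le m-s\,q(J^-).
$$

Thus $U_{y^k}(s)-U_{y^*}(s)\le s\,q(J^+\setminus J^-)$. Every relay in $J^+\setminus J^-$ crosses $s$ in some update, which proves the first bound.

For the second bound, let $J=\{j:y_j^k>s\}$. Then

$$
U_{y^k}(s)-U_{y^*}(s)\le\sum_{j\in J}q_j(y_j^k-y_j^*)\le\sqrt{F_{y^k}(s)}\;\|y^k-y^*\|,
$$

and (5) applies. ∎

### Proof of Lemma 3

Since $F_{\tilde y}=F_y+W'$ almost everywhere,

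$$
H(\tilde y)-H(y)=\int s^3(W')^2+2\int s^3F_yW'.
$$

Integration by parts, $W\ge0$, (5) and (3) give

$$
\int s^3F_yW'=\sum_jq_j\Big(y_j^3W(y_j)-3\int_0^{y_j}s^2W\Big)\ge-3\int s^2F_yW\ge-\tfrac32\|y\|^2\delta.
$$

Consequently,

$$
0\le\int s^3(W')^2\le H(\tilde y)-H(y)+3\|y\|^2\delta.
$$

On $[\lambda,\infty)$ the function $W$ decreases from $h$ to $0$. By Cauchy–Schwarz,

$$
\tfrac23(\lambda h)^{3/2}=\lambda^{3/2}\int_\lambda^\infty\sqrt W\,|W'|\le\Big(\frac\delta2\int s^3(W')^2\Big)^{1/2}.
$$

Squaring completes the proof. ∎

### Proof of Theorem 1

Lemma 1 covers $k<\sqrt n$. Multiplying all capacities by one constant changes neither the masses nor $e_k$, so we may assume $S^*=1$. Let $K\ge\sqrt n$ be an integer. From the end of sweep $K$ onwards, $S\le32$. Below, $C$ denotes an absolute constant that may change from line to line.

*The bound $(\sqrt n/k)^{4/3}$.* Put $y=y^K$ and $\hat y=y^{2K}$. By (5),

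$$
H(\hat y)-H(y)\le64\int s\,|F_{\hat y}-F_y|\le32\sum_jq_j|\hat y_j^2-y_j^2|\le32\,\|\hat y+y\|\,\|\hat y-y\|\le C\sqrt{e_K}.
$$

Let $t$ range over the at most $nK$ updates of active clients in sweeps $K+1,\dots,2K$. Then $\sum_t\delta_t\le e_K\le31$. Take square roots in Lemma 3, sum, and apply Cauchy–Schwarz. The increments of $H$ telescope, so

$$
\sum_t(\lambda_th_t)^{3/2}\le C\sqrt{e_K}\,\big(\sqrt{e_K}+e_K\big)^{1/2}\le Ce_K^{3/4}.
$$

Hölder's inequality then gives $\sum_t\lambda_th_t\le C(nK)^{1/3}\sqrt{e_K}$.

We have $e_k=2\int(U_{y^k}-U_{y^*})$, and (3) gives $2\int s|W_t'|\le4\lambda_th_t+\delta_t$. Summing the first bound of Lemma 2 over these $K$ sweeps yields

$$
Ke_{2K}\le\sum_t(4\lambda_th_t+\delta_t)\le C(nK)^{1/3}\sqrt{e_K}.
$$

Hence $\beta_K=e_K(K/\sqrt n)^{4/3}$ satisfies $\beta_{2K}\le C\sqrt{\beta_K}$. It is bounded by an absolute constant at $K=\lceil\sqrt n\rceil$, and therefore stays bounded under repeated doubling. Monotonicity of $e_k$ extends the bound to all $k\ge\sqrt n$.

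*The bound $(n/k)^2$.* Let $k>K$ with $e_k>0$, and let $t$ now range over sweep $k$. Both bounds of Lemma 2 together give

$$
e_k\le2\sum_t\int\min\{s|W_t'(s)|,\ 6\sqrt{e_k}/s\}\,ds.
$$

Let $0<\theta\le1/2$. The interval $|s-\lambda_t|\le\theta\lambda_t$ contributes at most $24\theta\sqrt{e_k}$ to the $t$th integral. Outside it we have $s\le2|s-\lambda_t|/\theta$, so by (3) the rest contributes at most $\delta_t/\theta$. Thus

$$
e_k\le48n\theta\sqrt{e_k}+\frac{2(e_{k-1}-e_k)}\theta.
$$

The choice $\theta=\sqrt{e_k}/(96n)$ gives $e_{k-1}-e_k\ge e_k^{3/2}/(384n)$, which also holds if $e_k=0$. Summing over $K<k\le2K$ gives $Ke_{2K}^{3/2}\le384\,n\,e_K$.

Hence $\beta'_K=e_K(K/n)^2$ satisfies $\beta'_{2K}\le C(\beta'_K)^{2/3}$. The same doubling argument finishes the proof. ∎

## Appendix B: Proofs for Section IV

### Proof of Lemma 4

Adding a constant to $u$ changes neither the transfers nor $T^ku-T^{k-1}u$. We may therefore subtract the smallest entry and assume $u\ge0$, which at most doubles $\|u\|_\infty$.

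Pad each source's closed neighborhood to size $2D$, so that it starts with mass $1/(2D)$ on each of its two relays. Insert placeholders as follows.

1. Immediately before each source, put one placeholder holding $1/(2D)$ on the same two relays.
2. In Case I, at the start of each row $(a,1),\dots,(a,M)$, put placeholders holding $1-2/D$ on every $Q_b$.
3. At the end of the order, put placeholders holding $u$.

Item 2 needs at most $d$ placeholders per row, item 3 needs at most $d\|u\|_\infty$, and $d$ pads suffice. This gives the stated size.

Consider the first update of a source. On each of its two relays, every later source together with the associated placeholders of items 1 and 2 supplies exactly its reference mass. The placeholders associated with the current and earlier sources have left. The result of (2) does not depend on the source's own previous mass. So throughout the first sweep, the sources act as if they had started in the reference state with the additional load $u$.

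Within a block, each source moves mass from the higher relay to the lower one, until the levels agree or it has nothing left to move. The block therefore equalizes its relays whenever the total mass this requires it to hold on $P_a$ lies in $[0,m_{ab}]$.

We show by induction that all blocks equalize, and that after sweep $k$ block $(a,b)$ holds

$$
m_{ab}/D-\sigma_{ab}(T^{k-1}u)\tag{6}
$$

on $P_a$. By (4) and $D\ge2$, this amount lies in $[0,m_{ab}]$.

In the first sweep the required transfers are $\sigma_{ab}(u)$, which gives (6). The loads become $\bar\ell\,\mathbf1+Tu$, and then $u$ is withdrawn. If sweep $k+1\le K$ starts from $\bar\ell\,\mathbf1+T^ku-T^{k-1}u$, its required transfers are $\sigma_{ab}(T^ku)-\sigma_{ab}(T^{k-1}u)$. These lead to (6) for $k+1$, so they are feasible, and the sweep applies $T$ to the loads. ∎

### Proof of Lemma 5

For $|w|\le1/2$, the function $M\log(1+w)-r\log(1-w)$ differs from $Nw$ by at most $N|w|^2$. Apply Rouché's theorem on the circle with center $2\pi\mathrm i\nu/N$ and radius $(4\pi\nu/N)^2$. For large $N$, it gives a number $w=2\pi\mathrm i\nu/N+O(N^{-2})$ at which this function equals $2\pi\mathrm i\nu$. Thus

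$$
z:=(1-w)^{-r}=(1+w)^{-M}.
$$

Put $v(a,b)=(1-w)^{-a}(1+w)^{-b}$, so that

$$
v(a,b-1)=(1+w)v(a,b),\qquad v(a-1,b)=(1-w)v(a,b).
$$

Let $\varphi_\nu$ have entry $v(a,0)$ at $P_a$ and $v(0,b)$ at $Q_b$. By induction, the pair $(P_a,Q_b)$ holds $v(a,b-1)$ and $v(a-1,b)$ when it is visited. The mean is $v(a,b)$ and the transfer is $w\,v(a,b)$. The final entries are $v(a,M)=z\,v(a,0)$ and $v(r,b)=z\,v(0,b)$, so $T\varphi_\nu=z\varphi_\nu$.

All the estimates now follow from

$$
z^kv(a,b)=v(a+kr,b)=\omega^{\nu(a-b+kr)}\exp\Big(O\Big(\frac{a+b+kr}{N^2}\Big)\Big).\qquad∎
$$

### Proof of Proposition 1

We use three observations.

- The vector $T^ku-T^{k-1}u$ has sum zero. So in Lemma 4, $e_k$ is its mean square divided by $\bar\ell^2$.
- Averaging does not increase the maximum norm. So rounding $u$ to multiples of $1/d$ changes each transfer by at most $1/d$, and each entry of $T^ku-T^{k-1}u$ by at most $2/d$.
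- The positions run through all residues modulo $N$, except that $0$ is replaced by a second copy of $r$.

(i) Use Case I with $K=\lfloor c_0rD^2\rfloor$. Then $\eta\le1/D_0+c_0$, which we can make as small as needed. Let $u$ be the rounding of $(r/16)\operatorname{Re}\varphi_1$. By Lemma 5, every transfer in (4) has modulus at most

$$
\frac{2\pi}{16D}(1+O(\eta))+\frac1{32N}\le\frac1D.
$$

So Lemma 4 gives a network with $O(r^2D)$ clients.

For small $\eta$ we have $|z-1|\ge2\sin(\pi/D)-O(1/(DN))\ge3/D$. For any complex $\zeta$ of modulus one, the root mean square of $\operatorname{Re}(\zeta z^{k-1}\varphi_1)$ is $1/\sqrt2+O(\eta)\ge2/3$. The root mean square of $T^ku-T^{k-1}u$ is therefore at least

$$
\frac r{16}\cdot\frac3D\cdot\frac23-\frac1{16N}\ge\frac r{16D}.
$$

Since $\bar\ell\le r$, we obtain $e_k\ge1/(256D^2)$.

(ii) Here implied constants may depend on $\rho$. Let $f(t)=\sum_\nu\hat f_\nu\exp(2\pi\mathrm i\nu t)$ be a Fejér mean of the square wave $\operatorname{sign}(\sin2\pi t)$. Fejér averaging does not increase total variation and converges in $L^2$. For a sufficiently high degree, therefore,

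$$
f(t+\tfrac12)=-f(t),\qquad\int_0^{1/2}|f'|\le2,\qquad\int_0^1f^2\ge1-\rho.
$$

Use Case II. Let $u$ be the rounding of $(N/\rho)\operatorname{Re}\sum_\nu\hat f_\nu\varphi_\nu$, and set

$$
m_{ab}=\Big\lceil\frac2\rho\Big|f'\Big(\frac{a-b}N\Big)\Big|\Big\rceil+1.
$$

This depends only on $a-b$ modulo $r=N/2$. By Lemma 5,

$$
|\sigma_{ab}(T^{k-1}u)|=\rho^{-1}\big|f'\big((a-b)/N\big)\big|+O(\eta),
$$

so (4) holds for small $\eta$. The network has $O(N^2)$ clients.

The entry of $T^ku-T^{k-1}u$ at position $m$ is $(2N/\rho)\big((-1)^kf(m/N)+O(\eta)\big)$. A Riemann sum gives

$$
\bar\ell=\frac12\sum_bm_{ab}\le\frac{2N}\rho\Big(1+\frac\rho4+O(\eta)\Big).
$$

Hence, for small $\eta$,

$$
e_k\ge\frac{1-\rho}{(1+\rho/4)^2}-O(\eta)\ge1-2\rho.
$$

Given $k$, take $K=k$. Since $\eta=(1+k/2)/N$, an even $N=O(k)$ suffices, and the network has $O(k^2)$ clients. ∎

### Proof of Proposition 2

(i) Put

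$$
\gamma=\frac1{8k},\qquad\kappa=\frac{m^2\gamma}4\le\frac1{32},\qquad\mu_j=1+(m-j)\gamma\in[1,9/8]\quad(0\le j\le m).
$$

Take relays $P_0,\dots,P_{2m}$. The odd relays have capacity $\kappa$. The even relays have capacities

$$
q_0=\frac m{\mu_0},\qquad q_{2j}=\frac2{\mu_j}-\kappa\quad(0<j<m),\qquad q_{2m}=m-\kappa.
$$

For $1\le i\le2m$, source $i$ joins $P_{i-1}$ to $P_i$. Each end relay also has $m-1$ sources adjacent only to it. With the hub, there are $6m$ clients. Update the single-relay sources first, then the odd sources, then the even sources.

In the first sweep, each odd source finds level $1/(3\kappa)>10$ on its right relay, and so puts all its mass on the left. Source $2j$ then equalizes $P_{2j-1}$ and $P_{2j}$ at level $\mu_j$. Relay $P_0$ has level $\mu_0$. At this point each of the $2m$ joining sources has mass at least $\kappa$ on its left relay, and $S_1\le8m$.

Shifting mass $\kappa$ to the right in all these sources changes only the two end loads. Since $q_0,q_{2m}\ge m/2$,

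$$
S^*\le S_1-2\kappa m\gamma+4\kappa^2/m=S_1-\kappa m\gamma.\tag{7}
$$

We claim that in sweeps $2,\dots,k$, every joining source equalizes its relays by a rightward transfer $\sigma\in[0,\kappa\gamma]$. An odd source in sweep 2 sees a level difference $\gamma$ and has a relay of capacity $\kappa$, so the claim holds for it.

In every other case, the source's two levels were equal after its previous update. Since then, its neighboring sources have each made one transfer, say $\sigma_-$ and $\sigma_+$, taken to be zero at the ends of the line. The equalizing transfer of source $i$ satisfies

$$
\sigma\Big(\frac1{q_{i-1}}+\frac1{q_i}\Big)=\frac{\sigma_-}{q_{i-1}}+\frac{\sigma_+}{q_i},
$$

so it is a convex combination of $\sigma_-$ and $\sigma_+$. No source runs out of mass, because $k\kappa\gamma<\kappa$. This proves the claim.

Each such update lowers $S$ by $\sigma^2(1/q_{i-1}+1/q_i)\le2\kappa\gamma^2$. Thus $S_1-S_k\le4mk\kappa\gamma^2=\kappa m\gamma/2$. Together with (7) and $S^*\le8m$, this gives

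$$
e_k\ge\frac{\kappa\gamma}{16}=\frac{m^2}{4096k^2}.
$$

(ii) Put $m_0=1$ and $m_{j+1}=12^{j+1}Rm_j^2$. Take relays $P_0,\dots,P_k$ with capacities $q_j=m_j/6^j$. For $j<k$, group $j$ consists of $m_j$ sources joining $P_j$ to $P_{j+1}$. Group $k$ consists of $m_k$ placeholders, each holding $1/3$ on $P_k$. Update the groups in increasing order.

We claim that in sweep $t$, every group $j\le k-t$ puts all its mass on $P_j$. When group $j$ is updated, group $j+1$ still holds at least $m_{j+1}/3$ on $P_{j+1}$. This follows from the initialization if $t=1$, and by induction otherwise. The level of $P_{j+1}$ is therefore at least $2\cdot6^j$. The load of $P_j$ is always below $2m_j$, so its level is below $2\cdot6^j$. This proves the claim.

In particular, $S_k\ge m_0^2/q_0=1$. Placing every group $j<k$ on $P_{j+1}$ shows that

$$
S^*\le\sum_{j<k}\frac{6^{j+1}m_j^2}{m_{j+1}}<\frac1R.
$$

Finally, $m_k=12^{2^{k+1}-k-2}R^{2^k-1}\le(144R)^{2^k-1}$, and the network has at most $3m_k\le(432R)^{2^k-1}$ clients. ∎

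### Proof of Theorem 2

For $k\ge n^2$, apply Proposition 2(i) with $m=\lfloor n/6\rfloor$.

For $\sqrt n\le k\le n^2$, put $D=\lceil C_1(k^2/n)^{1/3}\rceil$, where $C_1\ge D_0$ is a large absolute constant. There are two cases.

- If $C_0D\le n$, take $r=\lfloor\sqrt{n/(C_0D)}\rfloor\ge1$. Then $C_0r^2D\le n$, and $c_0rD^2\ge\frac{c_0}2\sqrt{n/C_0}\,D^{3/2}\ge k$ for large $C_1$. Proposition 1(i) gives $\mathcal E(n,k)\ge1/(256D^2)=\Omega(\Psi(n,k))$.
- If $C_0D>n$, then $\Psi(n,k)=O(n^{-2})$, while $\mathcal E(n,k)\ge\mathcal E(n,n^2)=\Omega(n^{-2})$.

For $k<\sqrt n$, put $R=\lfloor\Psi(n,k)/432\rfloor$. If $R\ge2$, apply Proposition 2(ii). Otherwise $\Psi(n,k)<864$, and the previous range gives $\mathcal E(n,k)\ge\mathcal E(n,\lceil\sqrt n\rceil)=\Omega(1)$. ∎
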